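# Instrumental Variable Regression Reduces to Ordinary Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable (IV) regression recovers a causal relationship from confounded data. In linear and kernel models it takes two ordinary regressions. For general models, the known fast rates require a nonconvex min–max or bilevel optimization, or an estimate of a conditional density. We show that ordinary regression is enough. Our algorithm, DyadicIV, alternates an arbitrary regression method on the instrument with weighted least squares over an arbitrary bounded class of structural functions. Its projected mean square error is at most the error of the first method plus the squared Gaussian complexity of the class. The loss is a constant factor at nonparametric rates and a factor $\log^3 n$ at parametric rates. Under source conditions, its $L^2$ rates match or improve the exponents known for min–max estimators. We also prove that the number of least squares fits is optimal, and that the output must in general be allowed to leave the class.

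## 1 Introduction

When an input $X$ and an output $Y$ share an unobserved cause, regressing $Y$ on $X$ does not give the effect of intervening on $X$. An instrument $Z$ restores access to that effect through the equation $\mathbb E[Y-h_0(X)\mid Z]=0$ for the structural function $h_0$ [21].

Two-stage least squares solves this equation in linear models by running two regressions. Singh, Sahani and Gretton [22] extended the method to reproducing kernel Hilbert spaces (RKHSs). Their estimator, KIV, needs no density estimation and has a convergence rate. It depends on linearity in a fixed feature map, and so does not cover neural networks, trees, or other nonconvex classes. This leaves a basic question. *If we can do regression with a class of functions, can we do IV regression with it, at the same statistical rate?*

We answer yes. DyadicIV (Section 4) uses two subroutines. Stage 1 is any regression method on $Z$, of which we need only a mean square error bound for each fixed target. Stage 2 is weighted least squares on $X$ over the structural class $\mathcal H$. Neither class has to be convex. We prove an oracle inequality and derive from it rates in the projected norm and in $L^2$ (Section 5).

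We then prove lower bounds (Section 6). Suppose the classes in both stages are correctly specified and have log-cardinality at most $d$. With $n$ observations and $q$ least squares fits over $\mathcal H$, where $C\log(nq)\le d\le n$, the best possible projected mean square error lies between

$$
c\Big(\frac dn+\frac1q\Big)\qquad\text{and}\qquad C\Big(\frac{d\log^3n}{n}+\frac1q\Big).
$$

So no fixed number of regressions suffices for general classes. About $n/d$ of them suffice, and they cost almost no additional data.

## 2 Related work

The theory of KIV has been extended to $L^2$ rates, lack of identification, and misspecification [19, 3]. Wang, Zhou and Zhu [24] allow a black-box regression method in stage 1, but the structural class must be an RKHS.

For general classes, Dikkala, Lewis, Mackey and Syrgkanis [8] analyze a min–max estimator. Its projected mean square error is $O(\delta_*^2)$, where $\delta_*$ bounds the critical radii of the classes involved. Their Theorem 4 is the closest earlier reduction. It solves the min–max problem with regression and classification oracles, provided the class of test functions is convex. Passing to a convex hull can raise $\delta_*^2$ from $d/n$ to $\sqrt{d/n}$. Under a source condition of order $\beta$, Bennett et al. [4] obtain the $L^2$ mean square rate $\delta_*^{2\beta/(1+\beta)}$ for $\beta\le1$, and $\delta_*^{2\beta/(2+\beta)}$ for larger $\beta$ by iterated Tikhonov regularization. They also require a min–max oracle.

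Li et al. [16] remove that oracle by regularizing deep IV [11]. They need a model of the conditional density of $X$ given $Z$, and their basic rate is $\delta_*^{2\beta/(2+\beta)}$ for $\beta\le 2$. Deep feature IV attains optimal rates over Besov classes, but solves a bilevel problem [15]. Bakhitov and Singh [2] propose a boosting algorithm for IV and prove consistency.

Our algorithm is a variant of the Frank–Wolfe method [10], for which the rate $1/q$ and its tightness for sparse convex combinations are classical [14]. Dyadic partial sums are familiar from differential privacy [9]. Asi et al. [1] combine a binary tree of batches with Frank–Wolfe to obtain $n^{-1/2}$ rates in stochastic convex optimization. The new ingredient here is a weighting that forces residuals to cancel within every dyadic block, which is what yields fast rates. Such an outcome cannot be taken for granted: in online learning, access through an optimization oracle can be provably costly [13, 25].

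## 3 Problem setting and definitions

**Instrumental variable:** We observe $n$ independent copies of $(X,Y,Z)$. Define

$$
T:L^2(X)\to L^2(Z),\qquad (Th)(z)=\mathbb E[h(X)\mid Z=z],\qquad r(z)=\mathbb E[Y\mid Z=z].
$$

A structural function is a solution $h_0$ of $Th_0=r$. It need not be unique. Norms and inner products are those of $L^2(X)$ or $L^2(Z)$. The *projected error* of $h$ is $\|Th-r\|^2$, which is the excess error studied in [22].

**Hypothesis 1.** $|Y|\le1$, and every function in the class $\mathcal H$ takes values in $[-1,1]$.

Suprema and algorithms are assumed measurable. The letters $c,C$ denote positive universal constants unless they carry a subscript.

**Complexity:** Let $\zeta_i$ be independent standard normal variables and $\sigma_i$ independent uniform signs. The Gaussian complexity of $\mathcal H$ and its offset complexity (cf. [17]) are

$$
\gamma_N=\sup_{x_1,\dots,x_N}\mathbb E\sup_{h\in\mathcal H}\frac1N\sum_{i=1}^N\zeta_ih(x_i),
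$$

$$
\rho_N^2=\sup_{h^*\in\mathcal H,\ 0<\kappa\le1}\kappa\,\mathbb E\sup_{h\in\mathcal H}\Big\{\frac1N\sum_{i=1}^N\sigma_i(h-h^*)(X_i)-\kappa\|h-h^*\|^2\Big\}.
$$

For a finite class, $\gamma_N^2\le2\log|\mathcal H|/N$. For a class with a finite uniform entropy integral, or a ball in an RKHS with bounded kernel, $\gamma_N^2=O(1/N)$.

The quantity $\rho_N^2$ is the usual rate of unconfounded least squares over $\mathcal H$. Up to a constant, it is at most the squared critical radius plus $1/N$ (Proposition 4). Always $\rho_N^2\le2$.

## 4 Learning problem and algorithm

Fix $\lambda>0$ and a center $f:\mathcal X\to[-1,1]$, usually $f=0$. Let $h_\lambda$ minimize the Tikhonov objective

$$
J(h)=\|Th-r\|^2+\lambda\|h-f\|^2
$$

over all of $L^2(X)$. With $\|h\|_\lambda^2:=\|Th\|^2+\lambda\|h\|^2$, we have $J(h)-J(h_\lambda)=\|h-h_\lambda\|_\lambda^2$. The normal equation is

$$
T^*(Th_\lambda-r)+\lambda(h_\lambda-f)=0. \tag{1}
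$$

It says that $h_\lambda$ is the regression on $X$ of the pseudo-outcome $f(X)-(Th_\lambda-r)(Z)/\lambda$. Stage 1 estimates residuals $Th-r$, and stage 2 fits the resulting pseudo-outcomes.

### 4.1 Stage 1

**Hypothesis 2.** Given $h\in\mathcal H$ and $N$ independent observations, a regression method returns a function $\hat g_h$ of $z$. For every fixed $h\in\mathcal H$,

$$
\mathbb E\|\hat g_h-(Th-r)\|^2\le\varepsilon_N^2 .
$$

One may regress $h(X)-Y$ on $Z$. One may also regress $h(X)$ and $Y$ separately, in which case $X$ and $Y$ need never be observed together. The method need not minimize an empirical risk, and $\varepsilon_N$ includes any bias from misspecification. The algorithm does not need to know $\varepsilon_N$.

### 4.2 Stage 2

**Hypothesis 3.** Given inputs $x_i$, weights $\omega_i\ge0$ and real labels $\tilde y_i$, an oracle returns a minimizer of $\sum_i\omega_i(\tilde y_i-h(x_i))^2$ over $h\in\mathcal H$.

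### 4.3 Algorithm

Choose an integer $L\ge1$ with $L2^{L+1}\le n$, by default the largest. There are $K=2^L$ rounds. For $0\le j\le L$, split $\{1,\dots,K\}$ into $2^j$ consecutive *blocks of level $j$*, all of the same size. A block $I$ of level $j<L$ has a first half $I^-$ and a second half $I^+$, each of size $m_j=K/2^{j+1}$. Every $k\ge2$ is the first element of $I^+$ for exactly one block $I$. Set

$$
w_j=\frac1{2L}+\frac1{2(j+1)(j+2)},\qquad c_j=1+\sum_{i<j}w_i,\qquad N_j=\Big\lfloor\frac{nw_j}{2^{j+1}}\Big\rfloor .
$$

Then $\sum_{j<L}w_j\le1$, so $1\le c_j\le2$ for $j\le L$. Also $N_j\ge1$ for $j<L$. In formulas involving a block $I$, the index $j$ denotes its level.

**Algorithm 1 (DyadicIV).** Let $h_1$ be any output of the stage 2 oracle. For $k=2,\dots,K$:

1. Let $I$ be the block whose second half starts at $k$. Take two unused batches $A_I$ and $B_I$ of $N_j$ observations each.
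2. Run stage 1 on $A_I$ for each $h_l$ with $l\in I^-$, and set $u_I=m_j^{-1}\sum_{l\in I^-}\hat g_{h_l}$.
3. Give each $i\in B_I$ the label $\tilde y_i=f(x_i)-u_I(z_i)/\lambda$.
4. Using all blocks whose second half contains $k$, compute
$$
h_k\in\arg\min_{h\in\mathcal H}\sum_{I:\,k\in I^+}\frac{c_jm_j}{N_j}\sum_{i\in B_I}\big(\tilde y_i-h(x_i)\big)^2 .
$$

Return $\hat h=\frac2K\sum_{k>K/2}h_k$.

The algorithm uses $\sum_j2^{j+1}N_j\le n$ observations. It runs $KL/2$ regressions in stage 1 and $K$ in stage 2, fewer than $n$ in total.

To see why the blocks are needed, recall that Frank–Wolfe takes about $\epsilon^{-2}$ rounds to reach squared error $\epsilon^2$. A fresh sample in every round would cost about $\epsilon^{-4}$ observations. Reusing one sample and bounding deviations over a convex hull costs the same.

In Algorithm 1, the halves $I^-$ that appear in step 4 partition the earlier rounds. Each is estimated once, from a batch roughly proportional to its length. Small batches are noisy, but their stage 2 noise is proportional to the residual $u_I$. Because $c_j$ is strictly increasing, the algorithm drives the residual down within every block, and this absorbs the noise.

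## 5 Consistency

### 5.1 Oracle inequality

Define

$$
\delta^2=2^{-L}+\sum_{j<L}\frac{\varepsilon_{N_j}^2+\gamma_{N_j}^2}{2^jw_j},\qquad \rho^2=\sum_{j<L}\frac{\rho_{N_j}^2}{2^j}.
$$

These sums behave like the corresponding errors at the full sample size.

**Proposition 1.** Suppose $\varepsilon_N^2+\gamma_N^2\le a^2+(d/N)^\alpha$ for all $N\le n$, where $d\ge1$ and $0<\alpha\le1$. Then

$$
\delta^2\le 2^{-L}+32a^2+\begin{cases}C_\alpha(d/n)^\alpha,&\alpha<1,\\ 16L^3d/n,&\alpha=1.\end{cases}
$$

The same bound holds for $\rho^2$ if $\rho_N^2$ satisfies the same assumption. For the default $L$, the term $2^{-L}\le4(L+1)/n$ is absorbed by the last term, up to a constant.

Our main theorem compares $\hat h$ with any member of $\mathcal H$.

**Theorem 1.** Assume Hypotheses 1–3. For every $h^*\in\mathcal H$, with $v=Th^*-r$,

$$
\mathbb E\|\hat h-h^*\|_\lambda^2\le C\Big(\|h^*-h_\lambda\|_\lambda^2+\delta^2+\lambda\rho^2+\min\Big\{\|v\|^2,\ \frac{\|v\|_\infty^2\,\rho^2}{\lambda}\Big\}\Big).
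$$

If each stage 2 fit only minimizes its weighted mean square error to within $\tau/\lambda$, the bound increases by $C\tau$.

### 5.2 Projected error

**Theorem 2.** Assume Hypotheses 1–3, and take $f=0$ and $\lambda=1/n$. Then

$$
\mathbb E\|T\hat h-r\|^2\le C\Big(\inf_{h\in\mathcal H}\|Th-r\|^2+\delta^2\Big).
$$

This version of the algorithm has no parameter to tune beyond those of its subroutines. It requires neither existence nor uniqueness of a solution. We give three consequences for the default $L$, when $\mathcal H$ contains a solution.

*Parametric rates.* Suppose $T\mathcal H\subset\mathcal G$, and stage 1 is least squares over $\mathcal G$, applied to $h(X)$ and to $Y$. If both classes are bounded and have log-cardinality at most $d$, the error is $O(d\log^3n/n)$. If they have pseudo-dimension at most $d$, as neural networks of a given size do, it is $O(d\log^4n/n)$.

*Nonparametric rates.* If $\varepsilon_N^2+\gamma_N^2=O(N^{-\alpha})$ with $\alpha<1$, the error is $O(n^{-\alpha})$, with no logarithm. This is optimal whenever $n^{-\alpha}$ is the minimax rate of regression on $Z$ over $T\mathcal H$. Indeed, for a known law of $(X,Z)$, any IV estimator gives the regression estimator $T\hat h$; see [6].

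*Kernels.* For an RKHS ball $\gamma_N^2=O(1/N)$, so the rate is that of the stage 1 method alone. The bound in [24] has a further term, the nonparametric regression rate of the ball. Under the hypotheses of [22], kernel ridge regression already gives $\alpha=1/2$ [20]. Theorem 4 of [22] gives at best $n^{-2/9}$ in the total sample size.

### 5.3 Error in $L^2$

We say that a solution $h_0$ satisfies the *source condition of order $\beta>0$* if $h_0=(T^*T)^{\beta/2}g_0$ with $\|g_0\|\le R$. It is then the solution of minimum norm. Since $\|T\|\le1$, the condition of order $\beta$ implies those of lower order.

**Theorem 3.** Assume Hypotheses 1–3, and let $Th_0=r$.

1. If $h_0\in\mathcal H$ and $f=0$, then
$$
\mathbb E\|\hat h-h_0\|^2\le C\Big(\lambda\langle h_0,(T^*T+\lambda)^{-1}h_0\rangle+\frac{\delta^2}\lambda+\rho^2\Big).
$$
The first term vanishes as $\lambda\to0$ if $h_0$ has minimum norm. Under the source condition of order $\beta\le1$, the choice $\lambda=\delta^{2/(1+\beta)}$ gives
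$$
\mathbb E\|\hat h-h_0\|^2\le C_R\big(\delta^{2\beta/(1+\beta)}+\rho^2\big).
$$

2. Assume the source condition of any order $\beta$, and $\delta,\rho\le1$. Let $t=\lceil\beta/2\rceil$ and $\lambda=\max\{\delta^{2/(1+\beta)},\rho^{2/(2+\beta)}\}$. Suppose $\mathcal H$ contains the iterated Tikhonov solutions
$$
h^{(s)}=h_0-\lambda^s(T^*T+\lambda)^{-s}h_0,\qquad s=1,\dots,t.
$$
Run Algorithm 1 on $t$ independent samples of size $n$, starting from $f=0$ and using each output as the next center. The last output satisfies
$$
\mathbb E\|\hat h-h_0\|^2\le C_{\beta,R}\big(\delta^{2\beta/(1+\beta)}+\rho^{2\beta/(2+\beta)}\big).
$$

Part 1 attains the exponent of [4] without a min–max oracle. For $\beta<2$ it improves the exponent of [16], with no density model. In part 2, the stage 1 error carries the exponent $2\beta/(1+\beta)$ for every $\beta$, where the iterated estimators of [4, 16] have $2\beta/(2+\beta)$.

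## 6 Lower bounds

A *$q$-call procedure* receives $n$ observations and a class $\mathcal G\supset T\mathcal H$. It may randomize and compute without limit, so stage 1 is free. Its only access to $\mathcal H$ is through $q$ adaptive calls to the stage 2 oracle, with arbitrary weights and labels on the observed inputs. Each call reveals the returned function on all of $\mathcal X$. The output may be any function. Algorithm 1 with least squares over $\mathcal G$ in stage 1 is a $K$-call procedure.

**Theorem 4.** For all $n,q\ge1$ there are a class $\mathcal G$ and a random instance, consisting of a class $\mathcal H$, an oracle and a law of $(X,Y,Z)$, with the following properties. Almost surely, $|\mathcal H|,|\mathcal G|\le Cn^2q^3$, Hypotheses 1 and 3 hold, $T\mathcal H\subset\mathcal G$, and $\mathcal H$ contains exactly one solution $h_0$. On average over the instance, every $q$-call procedure satisfies:

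1. $\mathbb E\|T\hat h-r\|^2\ge\dfrac1{6(q+2)}$;
2. $\mathbb E\|\hat h-h_0\|^2\ge1/2$;
3. if $\hat h\in\mathcal H$ almost surely, then $\mathbb E\|T\hat h-r\|^2\ge1/4$.

Part 1 shows that the term $2^{-L}=1/K$ in Theorem 2 is sharp up to a constant. Part 2 shows that uniqueness of the solution within $\mathcal H$ cannot replace the minimum norm and source conditions of Theorem 3.

Part 3 explains why Algorithm 1 returns an average. The min–max estimator lies in $\mathcal H$ and has error $O(\log(nq)/n)$ on these instances. Hence polynomially many least squares fits cannot compute that estimator, although by Theorem 2 they attain its rate up to logarithms.

**Corollary 1.** Let $\mathcal R(n,q,d)$ be the minimax projected error of $q$-call procedures over instances satisfying Hypotheses 1 and 3 in which $\mathcal H$ contains a solution, $T\mathcal H\subset\mathcal G$, and $\log|\mathcal H|,\log|\mathcal G|\le d$. For $n\ge4$, $q\ge2$ and $C\log(nq)\le d\le n$,

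$$
c\Big(\frac dn+\frac1q\Big)\le\mathcal R(n,q,d)\le C\Big(\frac{d\log^3n}{n}+\frac1q\Big).
$$

## 7 Conclusion

The principle behind two-stage least squares and KIV holds for arbitrary bounded function classes, provided two regressions are replaced by many. Where least squares over $\mathcal H$ is itself computationally hard, our results say that confounding adds only polynomial overhead.

Three questions remain open: whether the factor $\log^3n$ is necessary, how to choose $\lambda$ from data in Theorem 3, and whether the iterated solutions in its second part must belong to $\mathcal H$.

## A Appendix

Write $P$ for expectation over a fresh copy of $(X,Z)$, with all functions held fixed. Write $P_N$ for the average over $N$ independent copies.

### A.1 Upper bounds: Lemmas

**Proposition 2.** For fixed $u\in L^2(Z)$ and $h^*\in\mathcal H$,

$$
\mathbb E\sup_{h\in\mathcal H}(P-P_N)\big[u(Z)(h-h^*)(X)\big]\le6\|u\|\gamma_N .
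$$

*Proof.* Symmetrize, and then replace signs by normal variables using Jensen's inequality. The term in $h^*$ has mean zero. The left side is therefore at most

$$
\frac{\sqrt{2\pi}}N\,\mathbb E\,F\big(u(Z_1),\dots,u(Z_N)\big),\qquad F(a)=\mathbb E_\zeta\sup_h\sum_i\zeta_ia_ih(X_i).
$$

The function $F$ is convex and even in each coordinate, so it is nondecreasing in each $|a_i|$. Let $s^2=P_Nu^2$. If $s=0$ then $F=0$. Otherwise $\sum_i\lceil u(Z_i)^2/s^2\rceil\le2N$, so there are integers $k_i\ge u(Z_i)^2/s^2$ with $\sum_ik_i=2N$.

The variable $\sqrt{k_i}\,\zeta_i$ has the law of a sum of $k_i$ independent standard normal variables. List each $X_i$ exactly $k_i$ times, and split the list into two lists of length $N$. This gives

$$
F\big(u(Z_1),\dots,u(Z_N)\big)\le sF\big(\sqrt{k_1},\dots,\sqrt{k_N}\big)\le2sN\gamma_N .
$$

Finally, $\mathbb Es\le\|u\|$ and $2\sqrt{2\pi}\le6$. ∎

For $h^*\in\mathcal H$ and $v=Th^*-r$, define

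$$
\psi_h(x,z)=2v(z)(h-h^*)(x)+\lambda\big[(h-f)^2-(h^*-f)^2\big](x).
$$

**Proposition 3.**

$$
\mathbb E\sup_{h\in\mathcal H}\Big\{(P-P_N)\psi_h-\frac\lambda4\|h-h^*\|^2\Big\}\le C\Big(\lambda\rho_N^2+\min\Big\{\|v\|\gamma_N,\ \frac{\|v\|_\infty^2\rho_N^2}\lambda\Big\}\Big).
$$

*Proof.* We use the contraction inequality with an offset [18]. It states that if each $\phi_i$ is $\Lambda$-Lipschitz, then for any functional $b$ that does not depend on the signs,

$$
\mathbb E_\sigma\sup_h\Big\{b(h)+\sum_i\sigma_i\phi_i(h(x_i))\Big\}\le\mathbb E_\sigma\sup_h\Big\{b(h)+\Lambda\sum_i\sigma_ih(x_i)\Big\}.
$$

As a function of $h(x)\in[-1,1]$, $\psi_h$ is Lipschitz with $\Lambda=2\|v\|_\infty+4\lambda$. By symmetrization and contraction, the left side of the proposition is at most

$$
\mathbb E\sup_h\Big\{\frac{2\Lambda}N\sum_i\sigma_i(h-h^*)(X_i)-\frac\lambda4\|h-h^*\|^2\Big\}\le\frac{16\Lambda^2}\lambda\rho_N^2 .
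$$

Here we used the definition of $\rho_N$ with $\kappa=\lambda/(8\Lambda)\le1$. This proves the bound with the second entry of the minimum.

For the first entry, Proposition 2 bounds the contribution of $2v(h-h^*)$ by $12\|v\|\gamma_N$. The argument above applies to the rest of $\psi_h$ with $\Lambda=4\lambda$. ∎

**Proposition 4.** For $h^*\in\mathcal H$ and $t>0$, let $W$ be the supremum of $N^{-1}\sum_i\sigma_ig(X_i)$ over all $g=a(h-h^*)$ with $a\in[0,1]$, $h\in\mathcal H$ and $\|g\|\le t$. Suppose $t$ is a critical radius, meaning that $\mathbb EW\le t^2$ for every $h^*$. Then $\rho_N^2\le C(t^2+1/N)$.

*Proof.* Rescaling gives $N^{-1}\sum_i\sigma_i(h-h^*)(X_i)\le W+W\|h-h^*\|/t$. The supremum in the definition of $\rho_N$ is thus at most $W+W^2/(4\kappa t^2)$. The variance bound for suprema of bounded empirical processes [5, Chapter 11] gives $\operatorname{Var}W\le C(t^2+\mathbb EW)/N$. Hence $\mathbb EW^2\le t^4+Ct^2/N$, and the claim follows. ∎

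### A.2 Upper bounds: Theorems

We repeatedly use

$$
\sum_j\frac1{2^jw_j}\le2\sum_{j\ge0}\frac{(j+1)(j+2)}{2^j}=32. \tag{2}
$$

*Proof of Proposition 1.* Since $nw_j/2^{j+1}\ge1$, we have $N_j\ge nw_j/2^{j+2}$. By (2),

$$
\delta^2\le2^{-L}+32a^2+4(d/n)^\alpha\sum_{j<L}2^{-j(1-\alpha)}w_j^{-2}.
$$

For $\alpha<1$ use $w_j^{-1}\le2(j+1)(j+2)$. For $\alpha=1$ use $w_j^{-1}\le2L$. The same calculation bounds $\rho^2$, because $w_j\le1$. For the default $L$, maximality gives $(L+1)2^{L+2}>n$. ∎

*Proof of Theorem 1.* Put

$$
b=h^*-h_\lambda,\qquad\Delta_k=h_k-h^*,\qquad S_I=\sum_{k\in I}T\Delta_k,\qquad Q_j=\sum_{I\text{ of level }j}\mathbb E\|S_I\|^2 .
$$

Sums over $I$ below range over the blocks of level less than $L$. Let $P_I$ be the average over $B_I$.

**Step 1: the errors of one block.** Define $e_I$ by

$$
u_I-v=\frac{S_{I^-}}{m_j}+e_I .
$$

Then $e_I$ is the average of $\hat g_{h_l}-(Th_l-r)$ over $l\in I^-$. These $h_l$ are computed before $A_I$ is used. Conditioning on them, Hypothesis 2 and convexity give $\mathbb E\|e_I\|^2\le\varepsilon_{N_j}^2$. Next let

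$$
D_I=\sup_{h\in\mathcal H}(P-P_I)\big[(u_I-v)(h-h^*)\big],\qquad M_I=\sup_{h\in\mathcal H}\Big\{(P-P_I)\psi_h-\frac\lambda4\|h-h^*\|^2\Big\}.
$$

Both are nonnegative. The batch $B_I$ is independent of $u_I$, so Proposition 2 gives

$$
\mathbb ED_I\le6\gamma_{N_j}\Big(\frac{\mathbb E\|S_{I^-}\|}{m_j}+\varepsilon_{N_j}\Big). \tag{3}
$$

The mean $\mu_j:=\mathbb EM_I$ depends only on the level and is bounded by Proposition 3.

**Step 2: the basic inequality.** Let $h\in\mathcal H$ and $\Delta=h-h^*$. Expanding the squares gives

$$
\lambda P_I\big[(\tilde y-h)^2-(\tilde y-h^*)^2\big]=P_I\big[2(u_I-v)\Delta+\psi_h\big]. \tag{4}
$$

By (1), $T^*v+\lambda(h^*-f)=T^*Tb+\lambda b$. Therefore

$$
P\psi_h=2\langle Tb,T\Delta\rangle+2\lambda\langle b,\Delta\rangle+\lambda\|\Delta\|^2\ge2\langle Tb,T\Delta\rangle+\frac\lambda2\|\Delta\|^2-2\lambda\|b\|^2 .
$$

Also $P[(u_I-v)\Delta]=\langle u_I-v,T\Delta\rangle$. So, simultaneously for all $h\in\mathcal H$, the quantity (4) is at least

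$$
2\Big\langle\frac{S_{I^-}}{m_j}+e_I+Tb,\ T\Delta\Big\rangle+\frac\lambda4\|\Delta\|^2-\big(2D_I+M_I+2\lambda\|b\|^2\big).
$$

Take $h=h_k$, multiply by $c_jm_j$, and sum over the blocks with $k\in I^+$. The result is at most zero, because $h_k$ fits the labels at least as well as $h^*$. Now sum over $k$. Of the nonnegative terms in $\|\Delta_k\|^2$, keep only those from the level 0 block, where $c_0m_0=K/2$. Since $c_j\le2$, we obtain

$$
\sum_I2c_j\langle S_{I^-},S_{I^+}\rangle+\frac{\lambda K}8\sum_{k>K/2}\|\Delta_k\|^2\le\sum_I\Big\{4m_j\|e_I+Tb\|\,\|S_{I^+}\|+2m_j^2\big(2D_I+M_I+2\lambda\|b\|^2\big)\Big\}. \tag{5}
$$

**Step 3: the right side of (5).** By the arithmetic–geometric mean inequality and (3),

$$
4m_j\|e_I+Tb\|\,\|S_{I^+}\|\le\frac{w_j}2\|S_{I^+}\|^2+\frac{8m_j^2}{w_j}\|e_I+Tb\|^2,
$$

$$
4m_j^2\,\mathbb ED_I\le\frac{w_j}2\mathbb E\|S_{I^-}\|^2+\frac{288m_j^2}{w_j}\gamma_{N_j}^2+24m_j^2\gamma_{N_j}\varepsilon_{N_j}.
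$$

There are $2^j$ blocks of level $j$, and $2^jm_j^2=K^2/2^{j+2}$. Their halves are exactly the blocks of level $j+1$. Hence the right side of (5) has expectation at most

$$
\sum_{j<L}\frac{w_j}2Q_{j+1}+CK^2\Sigma,\qquad\Sigma:=\sum_{j<L}2^{-j}\Big(\frac{\varepsilon_{N_j}^2+\gamma_{N_j}^2+\|Tb\|^2}{w_j}+\lambda\|b\|^2+\mu_j\Big). \tag{6}
$$

**Step 4: the left side of (5).** We have $2\langle S_{I^-},S_{I^+}\rangle=\|S_I\|^2-\|S_{I^-}\|^2-\|S_{I^+}\|^2$. Summing by parts with $c_{j+1}-c_j=w_j$ gives

$$
\mathbb E\sum_I2c_j\langle S_{I^-},S_{I^+}\rangle=\sum_{j<L}c_j(Q_j-Q_{j+1})=Q_0+\sum_{j<L}w_jQ_{j+1}-c_LQ_L .
$$

The middle sum absorbs the first sum in (6), with half to spare. Moreover $c_LQ_L\le8K$, since $\|T\Delta_k\|\le2$. As $w_0\ge1/4$,

$$
\frac{Q_1}8+\frac{\lambda K}8\sum_{k>K/2}\mathbb E\|\Delta_k\|^2\le8K+CK^2\Sigma .
$$

**Step 5: conclusion.** The set $\{k>K/2\}$ is a block of level 1, so $Q_1\ge(K/2)^2\,\mathbb E\|T(\hat h-h^*)\|^2$. By convexity, $\sum_{k>K/2}\|\Delta_k\|^2\ge(K/2)\|\hat h-h^*\|^2$. Thus

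$$
\mathbb E\|\hat h-h^*\|_\lambda^2\le C\Big(\frac1K+\Sigma\Big)\le C\Big(\delta^2+\|b\|_\lambda^2+\sum_{j<L}2^{-j}\mu_j\Big),
$$

where the last step uses (2). Proposition 3 and the inequality $\|v\|\sum_j2^{-j}\gamma_{N_j}\le\|v\|^2+\delta^2$ give the stated bound.

For inexact fits, the weights in each round sum to at most $2K$. The right side of (5) then increases by at most $2K^2\tau$, which adds $C\tau$ to the result. ∎

*Proof of Theorem 2.* For $h^*\in\mathcal H$ we have $\|h^*-h_\lambda\|_\lambda^2\le J(h^*)\le\|v\|^2+\lambda$. Also $\rho^2\le4$ and $\lambda=1/n\le2^{-L}\le\delta^2$. Theorem 1 gives $\mathbb E\|T(\hat h-h^*)\|^2\le C(\|v\|^2+\delta^2)$. Use $T\hat h-r=T(\hat h-h^*)+v$ and take the infimum over $h^*$. ∎

*Proof of Theorem 3.* Let $\Pi=\lambda(T^*T+\lambda)^{-1}$. For every $g\in L^2(X)$,

$$
\|\Pi g\|_\lambda^2=\lambda\langle g,\Pi g\rangle\le\lambda\|g\|^2. \tag{7}
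$$

By (1), $h_\lambda=h_0-\Pi(h_0-f)$.

For part 1, apply Theorem 1 with $h^*=h_0$, so that $v=0$ and $h^*-h_\lambda=\Pi h_0$. Use the equality in (7) and divide by $\lambda$. As $\lambda\to0$, $\Pi$ converges strongly to the projection onto $\ker T$, and the minimum norm solution is orthogonal to $\ker T$. Under the source condition with $\beta\le1$,

$$
\langle h_0,\Pi h_0\rangle\le R^2\sup_{x\ge0}\frac{\lambda x^\beta}{x+\lambda}\le R^2\lambda^\beta .
$$

Substituting $\lambda$ gives the rate.

For part 2, let $\hat h^{(s)}$ be the output of run $s$, with $\hat h^{(0)}=h^{(0)}=0$. Put $a_s=\mathbb E\|\hat h^{(s)}-h^{(s)}\|^2$. Condition on $f=\hat h^{(s-1)}$, which takes values in $[-1,1]$. Then $h_\lambda-h^{(s)}=\Pi(\hat h^{(s-1)}-h^{(s-1)})$. Apply Theorem 1 with $h^*=h^{(s)}$. Using (7), $\|v\|_\infty\le2$ and $\lambda\le1$, we get

$$
a_s\le C\Big(a_{s-1}+\frac{\delta^2}\lambda+\frac{\rho^2}{\lambda^2}\Big).
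$$

Since $t\ge\beta/2$, we also have $\|h^{(t)}-h_0\|^2=\|\Pi^th_0\|^2\le R^2\lambda^\beta$. The final error is therefore at most $C_\beta(R^2\lambda^\beta+\delta^2/\lambda+\rho^2/\lambda^2)$. Substitute $\lambda$. ∎

### A.3 Lower bounds

*Proof of Theorem 4.* Set

$$
\eta=\frac1{72(q+2)},\qquad D=\Big\lceil\frac{n^2}\eta\Big\rceil,\qquad M=\Big\lceil\frac q\eta\Big(n^2+1+\log\frac1\eta\Big)\Big\rceil .
$$

Then $D\ge2n$ and $M+1\le Cn^2q^3$.

**The instance.** Independently for each cell $p\in\{1,\dots,D\}$, draw $\theta_p$ uniformly from $[-1,1]$. Given $\theta_p$, draw independent signs $s_{p,1},\dots,s_{p,M}$ with mean $\theta_p$. Draw shifts $U_p$ uniformly from $[0,1)$, independently of each other and of everything else.

Let $X=(p,\xi)$ be uniform on $\{1,\dots,D\}\times[0,1)$, and set

$$
Z=(\theta_p,s_{p,1},\dots,s_{p,M}),\qquad Y=\theta_p .
$$

The class $\mathcal H$ consists of the *decoys* $\phi_k(p,\xi)=s_{p,k}$ for $1\le k\le M$, together with

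$$
h_0(p,\xi)=\begin{cases}+1&\text{if }(\xi+U_p)\bmod1<(1+\theta_p)/2,\\-1&\text{otherwise.}\end{cases}
$$

The $\theta_p$ are almost surely distinct and lie in $(-1,1)$. So $Z$ determines $p$, and $T$ averages over $\xi$. Thus $Th_0=\theta_p=r$ and $T\phi_k=s_{p,k}\ne r$. Let $\mathcal G$ be the set of the $M+1$ coordinate maps, which does not depend on the instance.

The oracle returns the best decoy, breaking ties by index, unless $h_0$ is strictly better. We compare the true run of a procedure with a *decoy run*. The latter has the same data and internal randomness, but the oracle always returns the best decoy. It does not depend on the shifts $U_p$.

**The runs agree with probability at least $1-3\eta$.** The observed cells are distinct except with probability at most $\eta$. Condition on inputs $x_1,\dots,x_n$ in distinct cells, and on $\theta$. The vectors

$$
b_0=(h_0(x_i))_{i\le n},\qquad b_k=(\phi_k(x_i))_{i\le n}\quad(1\le k\le M)
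$$

are then independent, with a common law $\nu$ on $\{\pm1\}^n$. Moreover, $b_0$ is independent of the decoy run.

We use an $\epsilon$-net argument [12]. By the function counting theorem [7], halfspaces cut out at most $2\sum_{i\le n}\binom{2^n-1}{i}\le2^{n^2+1}$ subsets of $\{\pm1\}^n$. Except with probability $2^{n^2+1}e^{-M\eta/q}\le\eta$, every such subset of $\nu$-mass above $\eta/q$ contains one of $b_1,\dots,b_M$.

On sign-valued functions, weighted least squares maximizes $\langle a,b\rangle$, where $a_i=\omega_i\tilde y_i$. So the runs can differ only if, for some query $a$ of the decoy run, $b_0$ lies in

$$
\Big\{b:\ \langle a,b\rangle>\max_{k\ge1}\langle a,b_k\rangle\Big\}.
$$

This halfspace contains none of $b_1,\dots,b_M$. On the event above, its mass is therefore at most $\eta/q$. A union bound over the $q$ queries proves the claim.

**Part 1.** The projected error is $D^{-1}\sum_p\big(\int\hat h(p,\xi)\,d\xi-\theta_p\big)^2$. Clipping each integral to $[-1,1]$ does not increase this error and makes it at most $4$.

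Consider the decoy run. The index returned by a call is determined by the observations, the internal randomness, and the functions returned earlier. Given $\theta$ and the observations, the restrictions of the decoys to the unobserved cells are independent and identically distributed. We may therefore generate these restrictions in the order in which the decoys are first returned.

It follows that, for an unobserved cell $p$, the only information about $\theta_p$ is at most $q$ independent signs with mean $\theta_p$. The Bayes risk for a uniformly distributed success probability after $q$ trials is $1/(6(q+2))$. For $\theta_p$ it is four times as large. At least half of the cells are unobserved, so the clipped error of the decoy run has mean at least $1/(3(q+2))$. The error of the true run has mean at least

$$
\frac1{3(q+2)}-12\eta=\frac1{6(q+2)} .
$$

**Part 2.** Clip $\hat h$ to $[-1,1]$. Given everything except the shifts, the output of the decoy run is fixed, while $h_0(p,\xi)$ has variance $1-\theta_p^2$. This variance has mean $2/3$. The $L^2$ error of the true run thus has mean at least $2/3-12\eta\ge1/2$.

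**Part 3.** The output of the decoy run equals $h_0$ with probability zero, since $h_0$ determines the continuously distributed shifts. So when the runs agree and $\hat h\in\mathcal H$, the output is almost surely a decoy. Every decoy has projected error at least $D^{-1}\sum_p(1-|\theta_p|)^2$. This variable lies in $[0,1]$ and has mean $1/3$. The expected error is at least $1/3-3\eta\ge1/4$. ∎

*Proof of Corollary 1.* Theorem 4 gives the lower bound $c/q$. The bound $cd/n$ is the classical one for regression. Take $X=Z$ uniform on $\lfloor d\rfloor$ points and $Y\in\{\pm1\}$. Let $\mathcal H=\mathcal G$ consist of all functions with values $\pm c\sqrt{d/n}$, and apply Assouad's lemma [23].

For the upper bound, take the largest $L$ with $2^L\le q$ and $L2^{L+1}\le n$. Then $2^{-L}\le2/q+4(L+1)/n$. Least squares over the finite class $\mathcal G$, with its members clipped to $[-1,1]$, gives $\varepsilon_N^2\le Cd/N$ by Bernstein's inequality and a union bound. Also $\gamma_N^2\le2d/N$. Apply Theorem 2 and Proposition 1. ∎
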